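# Chance constrained optimization of elliptic PDE systems with lognormal diffusion: hidden convexity at high reliability levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking-type control of an elliptic PDE with a spatially varying lognormal coefficient, under pointwise or joint chance constraints on the state. The domain is convex and of dimension two or three. The logarithm of the coefficient is a $C^1$ Gaussian field with an independent, spatially constant component; this includes all Matérn fields of smoothness greater than one. Two-sided state bounds are imposed wherever the sources act, and an upper bound suffices for nonnegative sources. We show that the feasible set can be nonconvex for all reliability levels $\alpha$ near one. Nevertheless, for $\alpha$ near one, under a Slater condition and a lower bound on the regularization parameter that vanishes as $\alpha\to1$, the problem is equivalent to a strongly convex program. It has exactly one stationary point, which is the global minimizer. The reason is that the violation probability is convex up to a defect of order $(1-\alpha)^{1+\delta}$, and we determine the critical value of $\delta$. The threshold for $\alpha$ does not depend on the number of random parameters.

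**Mathematics Subject Classification.** 35R60, 49K45, 60G15, 90C15, 90C26.

**Keywords and phrases:** Chance constraints, elliptic PDEs, lognormal random fields, hidden convexity, global optimality, inner-outer approximation.

## 1. Introduction

In models of heat conduction and subsurface flow, the conductivity of the medium is rarely known. It is commonly described by a lognormal random field. The temperature or pressure produced by a control is then random, and its bounds can only be enforced with a prescribed probability $\alpha$. This leads to chance constrained optimization of partial differential equations (CCPDE).

Convexity of such problems is well understood when log-concave noise enters the equation additively [9, 13]. Geletu, Hoffmann, Schmidt and Li [10] also obtained convexity for a random diffusion coefficient that is constant in space and concave in the random parameters. They left open the case of a coefficient that is both random and spatially varying ([10], Rem. 3.7). They also asked for convex inner approximations to accompany their convex outer ones ([10], Rem. 5.12). Numerical methods for random coefficient fields are available (*e.g.*, [5]), but local optimization methods for nonconvex chance constraints generally guarantee only stationarity (*cf.* [7]).

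Two lines of research concern levels $\alpha$ near one. Results on eventual convexity [14, 15, 19] give conditions under which the feasible set is convex above a threshold. Proposition 6.1 below shows that no such threshold need exist for a lognormal coefficient field. Large deviation and extreme value methods [1, 8, 18] yield limit problems for finite-dimensional programs, and these limits may be convex. Convexity of a limit, however, does not exclude spurious local minimizers at any fixed $\alpha<1$.

In this work, we prove global optimality in the absence of a convex feasible set. We consider $\kappa=\exp(\sigma\xi_0+g)$, where $\sigma>0$, $\xi_0$ is standard normal, and $g$ is an independent $C^1$ Gaussian field with pointwise variance at most $\sigma_*^2$. No smallness of the variance and no finite-dimensional noise assumption is needed. The state bounds are two-sided and are imposed on a set that contains the support of the sources. Put $\varepsilon=1-\alpha$ and fix $0<\delta<\sigma^2/\sigma_*^2$. For small $\varepsilon$ we obtain the following.

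- On nearly feasible controls, the violation probability is weakly convex with modulus $\varepsilon^{1+\delta}$ (Thm. 3.6). This can fail for $\delta>\sigma^2/\sigma_*^2$ (Prop. 6.2).
- Under a Slater condition, explicit convex inner and outer approximations of the feasible set agree up to a homothety of ratio $1-2\varepsilon^\delta$ (Prop. 5.2).
- If, in addition, the regularization parameter exceeds an explicit multiple of $\varepsilon^\delta$, then CCPDE is *exactly* equivalent to a strongly convex program, and its only stationary point is its global minimizer (Thm. 5.4). This is the main result.

To our knowledge, no result of this kind was available for spatially varying lognormal coefficients. The results are asymptotic in $\alpha$, and we do not compute a numerical threshold.

The proof starts from the observation, used in [10], that a spatially constant factor of $\kappa$ only rescales the state. We integrate this factor out, as in preintegration [11]. What remains is the expectation of a scalar distribution function composed with a convex functional of the control. The distribution function is convex below its mode, which is the mechanism behind [14, 15, 19]. Here, however, its argument can exceed the mode at every level $\alpha$, because $g$ is unbounded. The main step is to show that this has probability at most $\varepsilon^{1+\delta}$, uniformly over all feasible controls. For this we combine Gaussian isoperimetry with a maximum norm comparison between solutions for different coefficients, whose proof uses Stampacchia's truncation method [17]. The final step, in which a strongly convex objective outweighs a weakly convex constraint, follows an idea of Vial [20].

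Section 2 states the problem. Section 3 proves the comparison theorem, the tail estimate and weak convexity. Section 4 introduces the convex approximation function, and Section 5 contains the main result. Section 6 gives examples of nonconvexity and sharpness. Section 7 concludes the paper.

## 2. Problem definition

Let $D\subset\mathbb R^n$, $n\in\{2,3\}$, be bounded, open and convex, and let $D_c\subset\overline D$ be nonempty and compact. We write $\|\cdot\|$ for the norm of $L^2(D)$ and set
$$H=\{u\in L^2(D)\mid u=0\text{ a.e. outside }D_c\},\qquad X=C^1(\overline D),\qquad \|\gamma\|_X=\|\gamma\|_\infty+\|\nabla\gamma\|_\infty .$$
The standard normal distribution function is denoted by $\Phi$. Given $y_d\in H^1_0(D)$, $\rho>0$ and $\alpha=1-\varepsilon\in(0,1)$, we consider
$$
\begin{aligned}
(CCPDE)\qquad &\min_{u\in U}\ J(u):=E\big[\|y-y_d\|^2_{H^1_0(D)}\big]+\frac\rho2\|u\|^2 &&(2.1)\\
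\text{s.t. }&-\nabla\cdot(\kappa\nabla y)=u+f_0\ \text{ in }D,\quad y|_{\partial D}=0\quad\text{a.s.}, &&(2.2)\\
&Pr\{y_a(x)\le y(x)\le y_b(x)\text{ for all }x\in A\}\ge\alpha,\quad A\in\mathcal A. &&(2.3)
\end{aligned}
$$
Here $\mathcal A$ is any family of nonempty compact sets with union $D_c$. Singletons give pointwise constraints as in [10], and $\mathcal A=\{D_c\}$ gives a joint constraint as in [9, 13].

**Assumption 2.1.** There are positive numbers $\sigma,\sigma_*,c_1,c_2,R$ with the following properties.

- **A1** $\kappa=\exp(\sigma\xi_0+g)$, where $\xi_0$ is standard normal and $g$ is an independent Gaussian random element of $X$, not necessarily centered. Moreover, $E\|g\|_X\le R$ and $\operatorname{Var}g(x)\le\sigma_*^2$ for all $x\in\overline D$.
- **A2** $U$ is a nonempty closed convex subset of $B_R=\{u\in H\mid\|u\|<R\}$. The forcing $f_0$ is a random element of $H$, independent of $(\xi_0,g)$, with a log-concave law and $E\|f_0\|\le R$.
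- **A3** The functions $-y_a$ and $y_b$ are continuous on $D_c$, with values in $[c_1,c_2]$.

These assumptions are in force throughout Sections 3–5. We call $D,\sigma,\sigma_*,c_1,c_2,R$ the *data*, and we fix
$$0<\delta<\delta_*:=\sigma^2/\sigma_*^2 .$$
The letters $C,c$ denote positive constants that depend only on the data and $\delta$. The phrase *for small $\varepsilon$* means for all $\varepsilon\in(0,\varepsilon_0]$, where $\varepsilon_0$ also depends only on the data and $\delta$.

**Remark 2.2.**
(i) Let $\ln\kappa$ be any Gaussian element of $X$ whose Cameron–Martin space contains the constant function $1$. Splitting off this direction gives A1, with $1/\sigma$ equal to the Cameron–Martin norm of $1$ and $\operatorname{Var}g(x)=\operatorname{Var}\ln\kappa(x)-\sigma^2$. The Cameron–Martin space of a Matérn field is a Sobolev space on $D$, so it contains $1$. Hence A1 covers all Matérn fields of smoothness greater than one, whatever their variance and correlation length.

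(ii) Deterministic and Gaussian forcing terms have log-concave laws. So do finite affine expansions whose parameters have a log-concave density.

(iii) If $u+f_0\ge0$ a.s. for all $u\in U$, then $y\ge0$, and (2.3) reduces to the one-sided constraint $y\le y_b$.

## 3. Properties of CCPDE

### 3.1. Properties of the PDE system

For $\gamma\in X$ and $f\in L^2(D)$, let $G_\gamma f\in H^1_0(D)$ be the weak solution of $-\nabla\cdot(e^\gamma\nabla z)=f$. The state is then
$$y=e^{-\sigma\xi_0}\,G_g(u+f_0).\tag{3.1}$$
In this subsection all constants depend only on $D$.

**Lemma 3.1.** *We have $\|G_\gamma f\|_{C^{0,1/2}(\overline D)}\le Ce^{\|\gamma\|_X}\|f\|$. If $f\in H$, then $\|G_\gamma f\|_\infty=\max_{D_c}|G_\gamma f|$.*

*Proof.* Let $z=G_\gamma f$. The energy estimate gives $\|\nabla z\|\le Ce^{\|\gamma\|_\infty}\|f\|$, and $-\Delta z=e^{-\gamma}f+\nabla\gamma\cdot\nabla z$. On a convex domain, $\|z\|_{H^2(D)}\le C\|\Delta z\|$ ([12], Sect. 3.2). Since $n\le3$, the space $H^2(D)$ embeds into $C^{0,1/2}(\overline D)$, which proves the first claim.

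For the second, put $k=\max_{D_c}|z|$ and test the equation with $(\pm z-k)_+$. These functions vanish on $D_c$, while $f$ vanishes outside $D_c$. Hence they have zero energy and are zero. □

The next bound is polynomial in $\|\nabla\gamma\|_\infty$, although the contrast of $e^\gamma$ may be exponential in this quantity. It is a continuous counterpart of the classical fact that a unit current loads no edge of a resistor network by more than one.

**Lemma 3.2.** *Let $\gamma\in X$ and $V\in L^\infty(D)^n$. Suppose $w\in H_0^1(D)$ satisfies*
$$\int_De^\gamma\nabla w\cdot\nabla v\,dx=\int_De^\gamma V\cdot\nabla v\,dx,\qquad v\in H^1_0(D).\tag{3.2}$$
*Then $\|w\|_\infty\le C(1+\|\nabla\gamma\|_\infty)^{n-1}\|V\|_\infty$.*

*Proof.* Tile $\mathbb R^n$ by cubes of side $\ell=(1+\|\nabla\gamma\|_\infty)^{-1}$. At most $C\ell^{-n}$ of them meet $D$. By linearity, it suffices to prove $\|w\|_\infty\le C\ell$ when $|V|\le1$ and $V$ vanishes outside one cube $Q$. Extend $w$ by zero to $\mathbb R^n$.

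For every $k\in\mathbb R$, the function $v_k=(w-k)_+-(-k)_+$ belongs to $H^1_0(D)$. Testing with it and applying the Cauchy–Schwarz inequality gives
$$\int_De^\gamma|\nabla v_k|^2\,dx\le\int_{Q\cap D\cap\{w>k\}}e^\gamma\,dx.\tag{3.3}$$
Since $D$ is convex, the oscillation of $\gamma$ on $Q\cap D$ is at most $\sqrt n$. With $\mu(k)=|Q\cap\{w>k\}|$, it follows that $\int_Q|\nabla v_k|^2dx\le C\mu(k)$, and hence
$$\int_Q|\nabla(w-k)_+|\,dx\le C\mu(k).$$

Let $m$ be a median of $w$ on $Q$. For $k\ge m$, the function $(w-k)_+$ vanishes on at least half of $Q$. Hölder's inequality and the scale-invariant Sobolev–Poincaré inequality on $Q$ therefore give
$$I(k):=\int_Q(w-k)_+\,dx\le\mu(k)^{1/n}\|(w-k)_+\|_{L^{n/(n-1)}(Q)}\le C\mu(k)^{1+1/n}.$$
As $I'=-\mu$ a.e., we obtain $(I^{1/(n+1)})'\le-c$ for a.e. $k\ge m$ with $I(k)>0$. Also $I(m)^{1/(n+1)}\le C\ell$. Consequently $w\le k_1:=m+C_1\ell$ a.e. on $Q$, for a constant $C_1$.

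For $k=k_1$ the right side of (3.3) is zero, so $v_{k_1}=0$ a.e. on $\mathbb R^n$. Evaluating this on $Q$ shows that $k_1\ge0$, and then $w\le k_1$ a.e. on $D$. The same argument for $-w$ gives $m-C_1\ell\le0$ and $w\ge m-C_1\ell$. Thus $|m|\le C_1\ell$ and $\|w\|_\infty\le2C_1\ell$. □

**Theorem 3.3.** [Comparison] *For all $\gamma,h\in X$ and $f\in L^2(D)$,*
$$\|G_\gamma f\|_\infty\le e^{\|h\|_\infty}\Big(1+C\|\nabla h\|_\infty(1+\|\nabla\gamma\|_\infty)^{n-1}\Big)\|G_{\gamma+h}f\|_\infty.\tag{3.4}$$

*Proof.* Let $z=G_{\gamma+h}f$. Then
$$e^\gamma\nabla(e^hz)=e^{\gamma+h}\nabla z+e^\gamma ze^h\nabla h .$$
Hence $w=G_\gamma f-e^hz$ satisfies (3.2) with $V=-ze^h\nabla h$. The claim follows from Lemma 3.2. □

No sign condition on $f$ is required. Together with Lemma 3.1, the proof also shows that $(\gamma,f)\mapsto G_\gamma f$ is continuous from $X\times L^2(D)$ to $C(\overline D)$. This ensures the measurability of the events below.

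### 3.2. A tail estimate for feasible controls

For $A\in\mathcal A$ and $u\in H$, define the random variables
$$F_A(u)=\max_{x\in A}\max\left\{\frac{G_g(u+f_0)(x)}{y_b(x)},\ \frac{G_g(u+f_0)(x)}{y_a(x)}\right\},\qquad Z(u)=\|G_g(u+f_0)\|_\infty .$$
They are independent of $\xi_0$. The map $F_A$ is convex and $0\le F_A\le Z/c_1$. By Lemma 3.1, with $L=Ce^{\|g\|_X}$,
$$|F_A(u)-F_A(v)|\le L\|u-v\|,\qquad F_A(u)\le L(\|u\|+\|f_0\|).\tag{3.5}$$

By (3.1), the bounds are violated somewhere on $A$ exactly when $F_A(u)>e^{\sigma\xi_0}$. The largest violation probability is therefore
$$q(u)=\sup_{A\in\mathcal A}E[\Psi(F_A(u))],\qquad \Psi(r)=\Phi\Big(\frac{\ln r}{\sigma}\Big),\quad\Psi(0)=0,\tag{3.6}$$
and the feasible set of CCPDE is
$$\mathcal P=\{u\in U\mid q(u)\le\varepsilon\}.$$
The function $\Psi$ is increasing and smooth on $[0,\infty)$, with $\Psi'$ and $\Psi''$ bounded. Since
$$\Psi''(r)=-\frac{\Psi'(r)}{r}\Big(1+\frac{\ln r}{\sigma^2}\Big),$$
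it is convex on $[0,r_0]$ and strictly concave on $[r_0,\infty)$, where $r_0=e^{-\sigma^2}$. Any nonconvexity of $q$ thus comes from the event
$$\mathcal E(u)=\{Z(u)>c_1r_0\}.$$

To estimate its probability we use two classical results.

**(G)** *Gaussian isoperimetry* ([4]; [2], Chaps. 2–4). Let $\nu$ be the law of $g$, and let $K$ be the unit ball of its Cameron–Martin space, which is compact in $X$. If $B\subset X$ is closed and $\nu(B)\ge\Phi(s)$, then $\nu(B+tK)\ge\Phi(s+t)$ for all $t\ge0$.

**(B)** *Borell's lemma* [3]. Let $f$ have a log-concave law on $H$, and let $N$ be a continuous seminorm with $Pr\{N(f)\le m\}\ge3/4$. Then $Pr\{N(f)>tm\}\le3^{-(t+1)/2}\le e^{-t/2}$ for all $t\ge1$.

For $h\in K$ and $l\in X^*$ one has $|l(h)|\le(\operatorname{Var}l(g))^{1/2}=\sqrt{\pi/2}\,E|l(g)-El(g)|$. Therefore
$$\|h\|_\infty\le\sigma_*,\qquad\|h\|_X\le3R,\qquad h\in K.\tag{3.7}$$
Markov's inequality and (G) now give
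$$Pr\{\|g\|_X>2R+3Rt\}\le e^{-t^2/2},\qquad t\ge0.\tag{3.8}$$
Similarly, (B) gives $Pr\{\|f_0\|>4Rt\}\le e^{-t/2}$ for $t\ge1$. In particular, each moment of $L$ and of $\|f_0\|$ is bounded in terms of the data. It follows that $q$ is Lipschitz continuous on $H$. By the energy estimate, $J$ is a finite, continuous quadratic functional.

**Proposition 3.4.** *For small $\varepsilon$, every $u\in B_R$ with $q(u)\le2\varepsilon$ satisfies $Pr(\mathcal E(u))\le\varepsilon^{1+\delta}$.*

*Proof.* Write $\varepsilon=e^{-\beta^2/2}$ and put $b=\sqrt{1+\delta}\,\beta$. All estimates below hold for large $\beta$, uniformly in $u$. By (3.8), there is a constant $C_0$ such that
$$Pr\{\|g\|_X>C_0\beta\}\le\varepsilon^{2+\delta}.$$

*Step 1: an upper bound for the tail of $\|y\|_\infty$.* Outside an event of probability at most $3\varepsilon$, we have
$$|\xi_0|\le\beta,\qquad\|g\|_X\le C_0\beta,\qquad\|f_0\|\le4R\beta^2 .$$
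In that case $\|y\|_{C^{0,1/2}}\le e^{C\beta}$ by Lemma 3.1. We can thus choose a deterministic net of at most $e^{C\beta}$ points of $D_c$ on which the maximum of $|y|$ is at least $\max_{D_c}|y|-c_2=\|y\|_\infty-c_2$.

Each point $x$ of the net lies in some $A\in\mathcal A$, so $Pr\{|y(x)|>c_2\}\le q(u)\le2\varepsilon$. A union bound yields
$$Pr\{\|y\|_\infty>2c_2\}\le\exp\big(-\beta^2/2+C\beta\big).\tag{3.9}$$

*Step 2: elimination of the forcing.* For $\gamma\in X$, let
$$m(\gamma)=\min\big\{s\ge0\ \big|\ Pr\{\|G_\gamma(u+f_0)\|_\infty\le s\}\ge3/4\big\}.$$
By this definition and by (B), applied to $u+f_0$,
$$Pr\{Z(u)\ge m(g)\mid g\}\ge\tfrac14,\qquad Pr\{Z(u)>\beta^3m(g)\}\le e^{-\beta^3/2}.\tag{3.10}$$
Since (3.4) holds for every $f$, the same inequality holds between $m(\gamma)$ and $m(\gamma+h)$. Using it in both directions shows that $m$ is continuous on $X$.

Suppose now that $Pr(\mathcal E(u))>\varepsilon^{1+\delta}=e^{-b^2/2}$. Then the closed set
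$$B=\{\gamma\in X\mid m(\gamma)\ge c_1r_0\beta^{-3},\ \|\gamma\|_X\le C_0\beta\}$$
satisfies
$$\nu(B)\ge\varepsilon^{1+\delta}-e^{-\beta^3/2}-\varepsilon^{2+\delta}\ge\tfrac12e^{-b^2/2}\ge\Phi(-b).$$

*Step 3: moving part of the deviation from $g$ to $\xi_0$.* Put $t=b\delta_*/(1+\delta_*)$. By (G), $\nu(B+tK)\ge\Phi(t-b)$. By (3.4) and (3.7),
$$m\ge c\,\beta^{-n-3}e^{-\sigma_*t}\quad\text{on }B+tK.$$
In view of (3.1), the three conditions
$$g\in B+tK,\qquad Z(u)\ge m(g),\qquad-\sigma\xi_0\ge\sigma_*t+(n+4)\ln\beta$$
together imply $\|y\|_\infty\ge c\beta>2c_2$. We use independence, (3.10), and $\ln\Phi(-s)\sim-s^2/2$ as $s\to\infty$. This gives
$$
\begin{aligned}
Pr\{\|y\|_\infty>2c_2\}&\ge\frac14\,\Phi(t-b)\,\Phi\Big(-\frac{\sigma_*t+(n+4)\ln\beta}{\sigma}\Big)\\
&=\exp\Big(-\frac{(b-t)^2}{2}-\frac{t^2}{2\delta_*}+o(\beta^2)\Big)
=\exp\Big(-\frac{1+\delta}{1+\delta_*}\cdot\frac{\beta^2}{2}+o(\beta^2)\Big).
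\end{aligned}
$$
As $\delta<\delta_*$, this contradicts (3.9) for large $\beta$. □

**Corollary 3.5.** *Let $W=L^2+L(R+\|f_0\|)$, and let $C$ be a constant depending only on the data. For small $\varepsilon$, every $u\in B_R$ with $q(u)\le2\varepsilon$ satisfies $C\,E[W\mathbf 1_{\mathcal E(u)}]\le\varepsilon^{1+\delta}$.*

*Proof.* Apply Proposition 3.4 with some $\delta'\in(\delta,\delta_*)$, and choose $p$ with $(1+\delta')(1-1/p)>1+\delta$. By Hölder's inequality,
$$E[W\mathbf 1_{\mathcal E(u)}]\le(E[W^p])^{1/p}\,\varepsilon^{(1+\delta')(1-1/p)},$$
and $E[W^p]$ is bounded in terms of the data and $p$. □

### 3.3. Convexity properties of the chance constraints

From now on we write $\eta=\varepsilon^{1+\delta}$.

**Theorem 3.6.** [Weak convexity] *For small $\varepsilon$, the following holds. If $u_0,u_1\in B_R$ satisfy $q(u_0),q(u_1)\le2\varepsilon$, and $u_s=(1-s)u_0+su_1$ with $s\in[0,1]$, then*
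$$q(u_s)\le(1-s)q(u_0)+s\,q(u_1)+\frac\eta2\,s(1-s)\|u_1-u_0\|^2.\tag{3.11}$$

*Proof.* Fix $A\in\mathcal A$ and write $F_i=F_A(u_i)$. Since $F_A$ is convex and $\Psi$ is increasing,
$$\Psi(F_A(u_s))\le\Psi\big((1-s)F_0+sF_1\big).$$
Outside $\mathcal E(u_0)\cup\mathcal E(u_1)$, both $F_0$ and $F_1$ lie in $[0,r_0]$, where $\Psi$ is convex. On $\mathcal E(u_0)\cup\mathcal E(u_1)$ we use the boundedness of $\Psi''$ and (3.5). In both cases,
$$\Psi(F_A(u_s))\le(1-s)\Psi(F_0)+s\Psi(F_1)+\frac{\|\Psi''\|_\infty}{2}\,s(1-s)\|u_1-u_0\|^2L^2\big(\mathbf 1_{\mathcal E(u_0)}+\mathbf 1_{\mathcal E(u_1)}\big).$$
Take expectations, apply Corollary 3.5, and take the supremum over $A$. □

Consequently, $q+\frac\eta2\|\cdot\|^2$ is convex on every convex subset of $B_R$ on which $q\le2\varepsilon$.

## 4. The approximation function and its properties

The function $\Psi$ plays the role of the smoothing function in [10], but (3.6) involves no smoothing error. We replace the concave branch of $\Psi$ by its tangent at the inflection point:
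$$\widehat\Psi(r)=\begin{cases}\Psi(r),&0\le r\le r_0,\\ \Psi(r_0)+\Psi'(r_0)(r-r_0),&r>r_0,\end{cases}\qquad\qquad\psi(u)=\sup_{A\in\mathcal A}E\big[\widehat\Psi(F_A(u))\big].$$

**Proposition 4.1.** [Convexity, Tightness] *The function $\psi$ is convex and Lipschitz continuous on $H$, and $q\le\psi$. For small $\varepsilon$, every $u\in B_R$ with $q(u)\le2\varepsilon$ satisfies $\psi(u)\le q(u)+\eta$.*

*Proof.* The function $\widehat\Psi$ is convex, increasing and Lipschitz continuous. Together with the convexity of $F_A$ and (3.5), this gives the convexity and Lipschitz continuity of $\psi$. The concavity and monotonicity of $\Psi$ on $[r_0,\infty)$ give
$$0\le\widehat\Psi(r)-\Psi(r)\le\Psi'(r_0)\,r\,\mathbf 1_{\{r>r_0\}}.$$
Hence $q\le\psi$. For $u\in B_R$, we also get $\psi(u)-q(u)\le\Psi'(r_0)E[W\mathbf 1_{\mathcal E(u)}]$, and Corollary 3.5 applies. □

## 5. The convex optimization problems and their properties

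Define the closed convex sets
$$\mathcal M=\{u\in U\mid\psi(u)\le\varepsilon\},\qquad\mathcal S=\{u\in U\mid\psi(u)\le\varepsilon+\eta\},$$
and the inner and outer approximation problems
$$(IA)\quad\min_{u\in\mathcal M}J(u),\qquad\qquad(OA)\quad\min_{u\in\mathcal S}J(u).$$
A functional is called $\rho$-strongly convex if it is convex after subtraction of $\frac\rho2\|\cdot\|^2$. The objective $J$ is nonnegative and $\rho$-strongly convex. We decrease $\varepsilon_0$ so that $4\varepsilon^\delta\le1$ and $8R^2\varepsilon^\delta\le1$. In particular,
$$\frac\eta2\|u-v\|^2\le\frac\varepsilon4,\qquad u,v\in U.\tag{5.1}$$

**Assumption 5.1** (Slater condition).

- **A4** There is $\hat u\in U$ with $q(\hat u)\le\varepsilon/2$.

Under A4, we fix any number $\Gamma>0$ with $J(\hat u)\le\Gamma$.

**Proposition 5.2.** *Let A1–A4 hold. For small $\varepsilon$,*
$$(1-2\varepsilon^\delta)\,\mathcal S+2\varepsilon^\delta\hat u\ \subset\ \mathcal M\ \subset\ \mathcal P\ \subset\ \mathcal S.\tag{5.2}$$
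*The problems (IA) and (OA) have unique solutions $u_I$ and $u_O$, and*
$$J(u_O)\le\inf_{\mathcal P}J\le J(u_I)\le J(u_O)+2\varepsilon^\delta\big(J(\hat u)-J(u_O)\big).\tag{5.3}$$

*Proof.* The last two inclusions follow from Proposition 4.1, which also gives $\psi(\hat u)\le\varepsilon/2+\eta$. For $u\in\mathcal S$ and $\lambda=2\varepsilon^\delta$, convexity yields
$$\psi\big((1-\lambda)u+\lambda\hat u\big)\le\varepsilon+\eta-\lambda\varepsilon/2=\varepsilon .$$
This is the first inclusion. Both $\mathcal M$ and $\mathcal S$ contain $\hat u$, so strong convexity gives existence and uniqueness. Finally, (5.3) follows from (5.2) and the convexity of $J$. □

For comparison, take $g=0$, $f_0=0$ and $z=\Phi^{-1}(\alpha)$. The chance constraints then read $F_A(u)\le e^{-\sigma z}$. The conditional value-at-risk approximation [16] replaces the right side by
$$\frac{\varepsilon\,e^{-\sigma^2/2}}{\Phi(\sigma-z)}=e^{-\sigma z}\Big(1-\frac{\sigma+o(1)}{z}\Big).$$
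Its relative loss is thus of order $(\ln(1/\varepsilon))^{-1/2}$, whereas the loss in (5.2) is a power of $\varepsilon$.

We now turn to CCPDE itself. We use the Fritz John notion of stationarity, which includes all Karush–Kuhn–Tucker points.

**Definition 5.3.** A control $\bar u\in\mathcal P$ is *stationary* if there are $\mu_0,\mu\ge0$, not both zero, and a Clarke subgradient $\zeta\in\partial q(\bar u)$ such that $\mu(q(\bar u)-\varepsilon)=0$ and
$$\mu_0J'(\bar u)(u-\bar u)+\mu\langle\zeta,u-\bar u\rangle\ge0,\qquad u\in U.\tag{5.4}$$

Since $J$ and $q$ are locally Lipschitz, every local minimizer of CCPDE is stationary ([6], Thm. 6.1.1).

**Theorem 5.4.** [Hidden convexity] *Let A1–A3 hold and let $0<\delta<\sigma^2/\sigma_*^2$. There is $\varepsilon_0>0$, depending only on the data and $\delta$, with the following property. Suppose that $\varepsilon=1-\alpha\le\varepsilon_0$, that A4 holds, and that*
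$$\rho\ge16\,\Gamma\varepsilon^\delta.\tag{5.5}$$
*Then the following statements are true.*

1. *The functional*
$$\widetilde J(u)=J(u)+\frac{8\Gamma}{\varepsilon}\big(q(u)-\varepsilon\big)_+$$
*is $\rho/2$-strongly convex on the convex set $\mathcal S$.*
2. *Its minimizer $u^*$ over $\mathcal S$ is the unique global solution of CCPDE, and*
$$J(u)\ge J(u^*)+\frac\rho4\|u-u^*\|^2,\qquad u\in\mathcal P.\tag{5.6}$$
3. *The control $u^*$ is the only stationary point of CCPDE. In particular, it is the only local minimizer.*
4. *Both $\|u_I-u^*\|^2$ and $\|u_O-u^*\|^2$ are at most $8\Gamma\varepsilon^\delta/\rho$.*

*Proof.*

1. On $\mathcal S$ we have $q\le\psi\le2\varepsilon$, so $q+\frac\eta2\|\cdot\|^2$ is convex there by Theorem 3.6. The function $(q-\varepsilon)_++\frac\eta2\|\cdot\|^2$ is then a maximum of two convex functions. Hence $\widetilde J$ is $(\rho-8\Gamma\varepsilon^\delta)$-strongly convex on $\mathcal S$, and (5.5) gives the claim.

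2. By part 1 and continuity, $\widetilde J$ has a unique minimizer $u^*\in\mathcal S$. Let $u\in\mathcal S$ be infeasible, and put
$$\lambda=\frac{4(q(u)-\varepsilon)}{\varepsilon},\qquad v=(1-\lambda)u+\lambda\hat u .$$
Here $0<\lambda\le4\varepsilon^\delta\le1$. By (3.11) and (5.1),
$$q(v)\le(1-\lambda)q(u)+\frac{3\lambda\varepsilon}{4}=\varepsilon+(1-\lambda)(q(u)-\varepsilon)-\frac{\lambda\varepsilon}4\le\varepsilon .$$
Thus $v\in\mathcal P$, and
$$\widetilde J(v)=J(v)\le J(u)+\lambda\Gamma<J(u)+2\lambda\Gamma=\widetilde J(u).$$
No infeasible point can therefore minimize $\widetilde J$, so $u^*\in\mathcal P$. Since $\widetilde J=J$ on $\mathcal P\subset\mathcal S$, strong convexity gives (5.6).

3. As a minimizer, $u^*$ is stationary. Let $\bar u$ be any stationary point. By continuity, $q\le2\varepsilon$ on a ball of $H$ around $\bar u$ that is contained in $B_R$. On this ball $q+\frac\eta2\|\cdot\|^2$ is convex. Hence $q$ is Clarke regular at $\bar u$, and $\langle\zeta,\cdot\rangle$ is bounded above by the directional derivative $q'(\bar u;\cdot)$. Letting $s\searrow0$ in (3.11) gives
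$$\langle\zeta,u-\bar u\rangle\le q(u)-q(\bar u)+\frac\eta2\|u-\bar u\|^2,\qquad u\in\mathcal P.$$
Combine this with (5.4), complementarity and the strong convexity of $J$. For all $u\in\mathcal P$ we obtain
$$0\le\mu_0\Big(J(u)-J(\bar u)-\frac\rho2\|u-\bar u\|^2\Big)+\mu\Big(q(u)-\varepsilon+\frac\eta2\|u-\bar u\|^2\Big).\tag{5.7}$$
For $u=\hat u$, this and (5.1) give $\mu\varepsilon/4\le\mu_0\Gamma$. Hence $\mu_0>0$. We normalize $\mu_0=1$, so that $\mu\le4\Gamma/\varepsilon$. For $u=u^*$, inequality (5.7) now gives
$$0\le\Big(2\Gamma\varepsilon^\delta-\frac\rho2\Big)\|u^*-\bar u\|^2 .$$
By (5.5), $\bar u=u^*$.

4. By (5.3), both $J(u_I)-J(u^*)$ and $J(u^*)-J(u_O)$ are at most $2\Gamma\varepsilon^\delta$. The first difference is at least $\frac\rho4\|u_I-u^*\|^2$ by (5.6). The second is at least $\frac\rho2\|u_O-u^*\|^2$, because $u_O$ minimizes $J$ over the convex set $\mathcal S$. □

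**Corollary 5.5.** *Let A1–A3 hold with $f_0=0$ and $0\in U$. For every $\rho>0$ and $y_d\in H^1_0(D)$, there is $\alpha_0<1$ such that the conclusions of Theorem 5.4 hold for all $\alpha\in[\alpha_0,1)$.*

*Proof.* Since $q(0)=0$, A4 holds with $\hat u=0$ at every level. With $\Gamma=1+J(0)$, condition (5.5) holds for $\alpha$ near one. □

**Remark 5.6.** For a fixed nondegenerate forcing and fixed bounds, the problem becomes infeasible as $\alpha\to1$, because $\kappa$ can be arbitrarily small. The uniformity of $\varepsilon_0$ matters here. The same $\varepsilon_0$ serves for all $f_0$ in A2. By rescaling, it also serves when both state bounds are multiplied by any factor larger than one. Thus the forcing and the bounds may depend on $\alpha$ so that A4 holds.

## 6. Examples

In this section $f_0=0$, $D_c=\overline D$ and $y_b=-y_a=1$, unless stated otherwise. The variable $\xi_1$ is standard normal and independent of $\xi_0$.

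### 6.1. Nonconvexity at all high levels

The following problem satisfies the assumptions of Corollary 5.5. Hence the uniqueness of its stationary point does not come from a convex feasible set.

**Proposition 6.1.** *Let $D$ be the unit ball, $\kappa=\exp(\sigma\xi_0-\xi_1|x|^2)$ with $\sigma>0$, and $U=\{u\in L^2(D)\mid0\le u\le1\}$. There is $\alpha_1<1$ such that $\mathcal P$ is nonconvex for every $\alpha\in(\alpha_1,1)$ and every family $\mathcal A$.*

*Proof.* For a bounded radial function $u$, put
$$w_u(r)=r^{1-n}\int_0^ru(s)s^{n-1}\,ds,\qquad Y(u)=\int_0^1e^{\xi_1r^2}w_u(r)\,dr .$$
Then $G_gu(x)=\int_{|x|}^1e^{\xi_1r^2}w_u(r)\,dr$. For $u\ge0$, this function is nonnegative and largest at the origin. Therefore $q(u)=E[\Psi(Y(u))]$ for every $\mathcal A$.

On constant controls, $q$ increases continuously and strictly from $q(0)=0$. Let $\alpha_1=1-q(1)$. For $\alpha\in(\alpha_1,1)$, choose the constant $u_0\in(0,1)$ with $q(u_0)=\varepsilon$, and put $Y_0=Y(u_0)$.

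Let $\mathcal L$ be the Hilbert space of square integrable functions of $\xi_1$. We claim that the variables $Y(v)$, with $v$ bounded and radial, form a dense subspace of $\mathcal L$. Every $w\in C_c^\infty(0,1)$ equals $w_v$ for $v=r^{1-n}(r^{n-1}w)'$. If $k\in\mathcal L$ is orthogonal to all $Y(v)$, then the entire function $z\mapsto E[ke^{z\xi_1}]$ vanishes on $(0,1)$, and hence everywhere. Uniqueness of the Fourier transform gives $k=0$.

The event $\{Y_0>r_0\}$ has positive probability, since $Y_0\to\infty$ as $\xi_1\to\infty$. Choose a nonzero $k\in\mathcal L$ that is supported on this event and satisfies $E[\Psi'(Y_0)k]=0$. Then $E[\Psi''(Y_0)k^2]<0$. Both expressions are continuous in $k$, and a dense subspace meets a closed hyperplane densely. So there is a bounded radial $v$ with
$$E[\Psi'(Y_0)Y(v)]=0,\qquad E[\Psi''(Y_0)Y(v)^2]<0 .$$

By Taylor expansion, there is $s>0$ such that $q(u_0\pm sv)<\varepsilon$ and $u_0\pm sv$ take values in a compact subset of $(0,1)$. For a constant $u_1$ slightly larger than $u_0$, both controls $u_1\pm sv$ are still feasible. Their midpoint $u_1$ is not. □

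### 6.2. Sharpness of the weak convexity estimate

**Proposition 6.2.** *Consider the joint constraint $\mathcal A=\{\overline D\}$. In each of the following cases, there are a field $g$ and a bounded set $U$, both independent of $\varepsilon$, for which (3.11) fails for all sufficiently small $\varepsilon$.*

1. *A1–A3 hold with $\sigma_*=1$ and any $\sigma>0$, but $\delta>\delta_*$.*
2. *$\sigma=0$, and $\delta>0$ is arbitrary.*
3. *$\sigma>0$, the lower state bound is dropped, controls of both signs are allowed, and $\delta>0$ is arbitrary.*

*In cases 2 and 3, $q$ denotes the violation probability of the modified problem.*

*Proof.* Take two disjoint balls $O^+,O^-\subset D$. In each, choose $\phi_1^\pm,\phi_2^\pm\in C_c^\infty(O^\pm)$ with values in $[0,1]$, such that $\phi_2^\pm=1$ at the center and $\phi_1^\pm=1$ near the support of $\phi_2^\pm$. The supports of the four gradients are disjoint.

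Given numbers $a_j^\pm$, choose a smooth function $a$ with $a=a_j^\pm$ on $\operatorname{supp}\nabla\phi_j^\pm$ and $\|a\|_\infty=\max|a_j^\pm|$. Set $g=-\xi_1a$. For $t=(t_1^+,t_2^+,t_1^-,t_2^-)\in[-1,1]^4$, we have
$$u=-\sum_{j,\pm}t_j^\pm\Delta\phi_j^\pm\qquad\Longrightarrow\qquad G_gu=\sum_{j,\pm}t_j^\pm e^{a_j^\pm\xi_1}\phi_j^\pm .$$
Let $U$ be the set of these controls. We identify $u$ with $t$.

1. Choose $\theta\in(0,1)$ with $\sigma^2/\theta^2<\delta$. Let $a_2^-=1$, and let the other three exponents equal $\theta$. For $b>0$ and $s\in[0,1]$, put
$$u_s=\big(e^{-\theta b},\ 0,\ (1-s)e^{-\theta b},\ se^{-b}\big).$$
With $\chi=\xi_1-b$,
$$F_{\overline D}(u_s)=\max\big\{e^{\theta\chi},\ (1-s)e^{\theta\chi}+se^{\chi}\big\}.$$
For $\chi\le0$, this does not depend on $s$. For $\chi>0$, it is a nonconstant affine function of $s$ with values in $(1,\infty)$, where $\Psi$ is strictly concave.

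   Choose $b$ so that $\varepsilon=q(u_0)=\Phi\big(-\theta b/\sqrt{\theta^2+\sigma^2}\big)$. Then $q(u_1)\le\varepsilon+\Phi(-b)\le2\varepsilon$. With a constant $c>0$ independent of $b$,
$$q(u_{1/2})-\frac{q(u_0)+q(u_1)}2\ \ge\ c\,Pr\{1\le\chi\le2\}=\varepsilon^{1+\sigma^2/\theta^2+o(1)} .$$
This contradicts (3.11).

2. Let $z=\Phi^{-1}(\alpha)>0$, $a_1^\pm=0$ and $a_2^\pm=\pm1$. The controls $(0,e^{-z},1,0)$ and $(1,0,0,e^{-z})$ violate the bounds exactly when $\xi_1>z$ and $\xi_1<-z$, respectively. Each has violation probability $\varepsilon$. At their midpoint, $\|y\|_\infty=(1+e^{|\xi_1|-z})/2$, so the violation probability is $2\varepsilon$.

3. With the same $z$, let $a_1^\pm=\pm1$ and $a_2^\pm=\pm2$. The controls $(-1,e^{-z},0,0)$ and $(0,0,-1,e^{-z})$ give $y\le0$ unless $\xi_1>z$ and $\xi_1<-z$, respectively. Both are therefore feasible. For their midpoint, the state at the center of one of the balls equals
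$$\tfrac12e^{-\sigma\xi_0}e^{|\xi_1|}\big(e^{|\xi_1|-z}-1\big).$$
The event $|\xi_1|>z+z^{-2}$ has probability $(2-o(1))\varepsilon$. On it, the displayed value is at least $\frac12e^{-\sigma\xi_0}e^zz^{-2}$, which exceeds one with conditional probability tending to one. The violation probability at the midpoint is thus at least $(2-o(1))\varepsilon$. □

## 7. Conclusions

With a spatially varying lognormal coefficient, the feasible set of CCPDE can be nonconvex at all high reliability levels. Under A1–A4 and (5.5), the problem nevertheless has an exact strongly convex reformulation once $\alpha$ is close to one. Any method that converges to a stationary point then finds the global solution. The convex inner and outer approximations bracket the optimal value with a gap that is a power of $1-\alpha$.

The weak convexity estimate behind these results has the critical exponent $\sigma^2/\sigma_*^2$. It can fail without the spatially constant random component, and it can fail for one-sided bounds with controls of both signs. We have not treated sources acting outside the constrained region, or fields rougher than $C^1$, such as those with exponential covariance. The constants have not been optimized, and it remains open for which data the threshold covers levels such as $\alpha=0.95$.
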